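# How often can the tie penalty change the consensus? The envelope of parameterizable-penalty rank aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank aggregation under the generalized Kendall-tau distance depends on a penalty parameter $p$, which prices disagreements involving ties. Its optimal value is piecewise linear in $p$, and each piece requires a different consensus ranking. This work studies the worst-case number of pieces for at most $m$ non-strict rankings of at most $n$ items. The results hold on every fixed interval of positive length within the metric range $[1/2,1]$. First, the number of pieces is $\Theta((mn^2)^{2/3})$ whenever $3\le m\le 2^{n^{1/7}}$. Thus three rankings can produce $\Theta(n^{4/3})$ pieces, whereas two always produce one. Second, when $m$ is unrestricted, the number lies between $\Omega(2^n/\sqrt n)$ and $8^n$, although there are $2^{\Theta(n\log n)}$ possible rankings. The main tool is an exact simulation of parametric binary quadratic programs by as few as three rankings.

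**Keywords:** Rank aggregation; Kendall-tau distance; Rankings with ties; Parametric optimization; Computational social choice

## 1. Introduction

Rank aggregation combines the ordered lists of several judges into a consensus, a task that arises in voting, information retrieval, and bioinformatics. When the lists contain ties, one must decide how much it costs for a pair to be tied in one ranking and ordered in another. The generalized Kendall-tau distance of Fagin et al. [1] assigns this event a penalty $p$, and it is a metric for $1/2\le p\le1$. The value $p=1/2$ yields Kemeny aggregation [2], while Brancotte et al. [3] use $p=1$.

Akbari and Escobedo [4] introduced the aggregation problem for general $p$, denoted RANK-AGG($p$). They showed that its optimal values form a piecewise linear envelope, so a ranking that is optimal for two penalties is optimal between them. A decision-maker who cannot commit to one penalty may therefore ask for a list containing an optimal ranking for every plausible penalty. How long must this list be? The answer is the number of pieces of the envelope, which does not appear to have been studied.

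Such questions have a long history for other problems. Carstensen [5] showed that parametric integer programs can have exponentially many breakpoints, and she bounded the number for binary programs in terms of their coefficients. Gan et al. [6] proved that graph clustering with a resolution parameter has at most as many pieces as the graph has edges. Arguments of this kind give $O(mn^2)$ pieces for RANK-AGG($p$). Hrubeš and Yehudayoff [7] studied the related problem of counting the vertices of planar projections of polytopes. Lower bounds from these settings do not transfer directly, because the coefficients of RANK-AGG($p$) must come from actual rankings.

This restriction is most severe when there are few rankings. Indeed, Kemeny aggregation of three rankings was only recently proved NP-hard, by Peters [8] and Madarasi [9]. The construction herein shares three features with that of Peters: heavy gadgets with two states, light items that choose between two positions, and pairs of rankings that cancel so that the third decides. His reduction treats the interactions among light items as an error term and outweighs them with polynomially many copies. A tight count of pieces leaves no room for this enlargement, so these interactions must instead be canceled exactly.

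The contributions are listed below, where $I\subseteq[1/2,1]$ is any fixed interval of positive length.

- Prove that the envelope has at most $\min\{1+(mn^2)^{2/3},\,8^n\}$ pieces on $[0,1]$.
- Simulate parametric binary quadratic programs exactly with as few as three rankings, for penalties in $[1/2,\bar p]$ with $\bar p<1$ fixed.
- Show that $\Omega((mn^2)^{2/3})$ pieces can occur within $I$ whenever $3\le m\le2^{n^{1/7}}$.
- Show that $\Omega(2^n/\sqrt n)$ pieces can occur within $I$ when exponentially many rankings are allowed.

Section 2 fixes the notation, and Section 3 derives the upper bounds. Section 4 develops the simulation, Section 5 proves the lower bounds, and Section 6 lists the remaining questions.

## 2. Notation and preliminaries

A *ranking* is an ordered partition of the items into buckets, and items in the same bucket are tied. An instance consists of $m$ rankings of the same $n$ items. As in [4], $s_{ij}$ counts the input rankings that place $i$ ahead of $j$, and $t_{ij}$ counts those that tie the pair.

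**Definition 1.** The *cost* of a ranking $\pi$ is the sum, over all unordered pairs of items, of
$$
\begin{cases}
s_{ji}+p\,t_{ij}&\text{if } i\succ_\pi j,\\
s_{ij}+p\,t_{ij}&\text{if } j\succ_\pi i,\\
p\,(s_{ij}+s_{ji})&\text{if } i\approx_\pi j.
\end{cases}\tag{1}
$$
RANK-AGG($p$) seeks a ranking of minimum cost. This minimum is denoted $\mathrm{OPT}(p)$.

Each cost is an affine function of $p$ with integer coefficients. Hence the *envelope* $\mathrm{OPT}$ is concave and piecewise linear [4, Proposition 2].

**Definition 2.** For an interval $I$, let $P_I(m,n)$ be the largest number of linear pieces of $\mathrm{OPT}$ on $I$, over all instances with at most $m$ rankings of at most $n$ items.

**Example 1.** For two items with $s_{12}=s_{21}=2$ and $t_{12}=1$, the envelope is $\min\{4p,\,2+p\}$. The items are tied for $p<2/3$ and ordered for $p>2/3$.

For two input rankings and $p\ge1/2$, the triangle inequality shows that either input is optimal. Therefore $P_{[1/2,1]}(2,n)=1$.

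Throughout, intervals have positive length, and asymptotic constants may depend only on the fixed interval under consideration.

## 3. Upper bounds on the number of pieces

The first bound below uses Jarník's argument for convex lattice polygons [10]. The second adapts the halving argument that Gusfield [11] used for parametric shortest paths.

**Theorem 1.** *For all $m,n\ge1$,* $\;P_{[0,1]}(m,n)\le\min\{1+(mn^2)^{2/3},\,8^n\}$.

**Proof.** All slopes lie in $[0,N]$, where $N=mn^2/2$. At a breakpoint $p\in(0,1)$, the slope drops by a positive integer $q$ and the intercept rises by an integer $e$, so $p=e/q$. The drops sum to at most $N$, and hence at most $N^{2/3}$ breakpoints have $q>N^{1/3}$. There are at most $N^{2/3}/2$ fractions $e/q\in(0,1)$ with $q\le N^{1/3}$. The number of breakpoints is thus at most $\frac32N^{2/3}\le(mn^2)^{2/3}$.

The second bound is proved by induction on $n$, the cases $0\le n\le2$ being immediate. Every ranking has a bucket $B$ such that the set $A$ ahead of it and the set $C$ behind it each contain at most $n/2$ items. For fixed $(A,B,C)$, the least cost is the sum of the envelopes on $A$ and on $C$ and an affine function. It has at most $8^{|A|}+8^{|C|}$ pieces.

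A minimum of concave piecewise linear functions has no more pieces than these functions have in total. The number of pieces is therefore at most
$$
2\sum_{j\le n/2}\binom nj2^{n-j}8^j=2\cdot4^n\sum_{j\le n/2}\binom nj4^{j-n/2}.
$$
For odd $n$, the last sum is at most $2^{n-1}$. For even $n\ge4$, it is at most $2^{n-3}+\frac78\binom n{n/2}\le2^{n-1}$, because $\binom n{n/2}\le\frac38\,2^n$. □

## 4. Simulating parametric quadratic programs

The next theorem converts a binary quadratic program into an instance of RANK-AGG($p$) with the same breakpoints. Since costs never exceed $mn^2$, its term $\sqrt{N/m}$ is of the smallest order that can represent a coefficient of size $N$.

**Theorem 2.** *Fix $\bar p\in(1/2,1)$. Let $\Phi_p(x)$ be a sum of $T$ terms in binary variables, where term $t$ has one of the forms $\alpha_tx_ix_j$, $\alpha_tx_i$, or $\alpha_t\,p\,x_i$, and $\alpha_t$ is an integer with $|\alpha_t|\le Nt^{-9}$. For every $m\ge3$, there is an instance with at most $m$ rankings of $O(\sqrt{N/m}+T^3)$ items such that*
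$$
\mathrm{OPT}(p)-32\min_x\Phi_p(x)
$$
*is an affine function of $p$ on $[1/2,\bar p]$.*

Section 4.1 puts the program into a normal form, Section 4.2 builds the instance, and Section 4.3 computes its envelope.

### 4.1. Normal form

Let $\varepsilon=(1-\bar p)/2$. Set $r=\lfloor m/3\rfloor$ if this number is at least $1/\varepsilon$, and set $r=1$ otherwise. In both cases $r=\Theta(m)$. Write $\rho=\sqrt{N/r}$ and
$$
\gamma_d=r(1-p)-2dp .
$$
For $0\le d\le\varepsilon r$ and $p\in[1/2,\bar p]$, we have $0\le\gamma_d\le r$.

**Definition 3.** A *literal* is a variable $x_i$ or its complement $1-x_i$. An *elementary term* has a positive integer weight $w$ and an integer parameter $d$, and it is of one of two kinds:

- a *product term* $-2dw^2\lambda\mu$, where $0\le d\le r$ and $\lambda,\mu$ are literals of different variables;
- a *tie term* $-\gamma_dw^2\lambda$, where $0\le d\le\varepsilon r$ and $\lambda$ is a literal.

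**Lemma 1.** *There is a sum $\Psi_p$ of elementary terms in $2T$ variables such that $\min\Psi_p-2\min\Phi_p$ is affine on $[1/2,\bar p]$. Moreover, variable $i$ occurs in $O(1)$ terms, each of weight $O(1+\rho i^{-4})$.*

**Proof.** Give term $t$ two private variables, numbered $2t-1$ and $2t$, and use them as copies of the variables in that term. One of them may be unused. Whenever a copy in term $t$ is not the first copy of its original variable, add the penalty
$$
\Lambda_t=\sum_{\tau\ge t}|\alpha_\tau|=O(Nt^{-8})
$$
for disagreeing with the preceding copy.

This preserves the minimum. Indeed, suppose that $t$ is the least index at which a penalty is paid, and overwrite every copy by the first copy of the same variable. All penalties vanish, and only terms $\tau\ge t$ change, by at most $\Lambda_t$ in total. Each variable of term $t$ now occurs in at most three summands, each bounded by $\Lambda_t$ in absolute value.

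Next, double the objective. Up to an affine function of $p$, each summand involving $p$ equals $2\alpha p\lambda$ for a literal $\lambda$ and an integer $\alpha\ge0$. Write $\alpha=rJ+d_0$ with $0\le d_0<r$.

By Lagrange's four-square theorem applied to $2J$, at most four tie terms with $d=0$ sum to $2rJp\lambda-2rJ\lambda$. By the choice of $r$, the number $d_0$ is a sum of $O(1)$ integers $d\in[0,\varepsilon r]$. Each of these is represented by two tie terms of weight one:
$$
-\gamma_d\lambda-\gamma_0(1-\lambda)=2dp\lambda-r(1-p).
$$
Thus $2\alpha p\lambda$ is the sum of $O(1)$ tie terms, the function $2rJ\lambda$, and an affine function of $p$.

Every remaining summand is $2\psi$, where $\psi$ is an integer-valued function of two distinct variables and $|\psi|\le\Lambda_t$. For a function of one variable, use the other private variable of the same term as a dummy argument. Write
$$
\psi=\max\psi-\sum J_{\lambda\mu}\lambda\mu ,
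$$
where the sum runs over the four pairs of literals and $0\le J_{\lambda\mu}\le2\Lambda_t$. Expressing each $J_{\lambda\mu}$ as $r(w_1^2+\dots+w_4^2)+d$, with $0\le d<r$, gives at most five product terms. All weights used are $O(1+\sqrt{\Lambda_t/r})$, as required. □

### 4.2. Construction of the rankings

An item $v$ of *weight* $w_v$ stands for $w_v$ copies that are tied in every input ranking. Weights are allowed to be multiples of $1/4$ for now, and all of them are multiplied by four at the end. The total weight of a set is denoted $w(\cdot)$.

Two very heavy items $g$ and $u$ will divide the consensus into a left part and a right part. Certain light items, called *followers*, can be on either side. A follower is *home* if it is ahead of $g$ and *away* if it is behind $u$.

**Followers and links.** Variable $i$ has two sets of followers, $F_i^0$ and $F_i^1$. A member of $F_i^b$ is *intended* to be home if $x_i=b$, and away otherwise.

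- For a product term $-2dw^2\lambda\mu$, let $\lambda$ belong to variable $i$ and $\mu$ to variable $j>i$. Create a follower $e$ of variable $i$ that is intended to be away exactly when $\lambda=1$. Create a follower $f$ of variable $j$ that is intended to be home exactly when $\mu=1$. Both have weight $w$, and $(e,f)$ is a *product link*.
- For a tie term $-\gamma_dw^2\lambda$, create a follower $f$ of the corresponding variable that is intended to be away exactly when $\lambda=1$. Create also a *partner* $z$, which is not a follower. Both have weight $w$, and $(f,z)$ is a *tie link*.

Let $W_i=\lceil K(1+\rho i^{-4})\rceil$ for a sufficiently large constant $K$. Add one unlinked follower to each of $F_i^0$ and $F_i^1$ so that both sets have weight exactly $W_i$. Define
$$
U_i=\sum_{j\ge i}W_j,\qquad c_i=8U_i .
$$

**Base order.** Block $i$ is the sequence
$$
S_i,\ S_i',\ A_i,\ B_i,\ F_i^0,\ C_i,\ F_i^1,\ D_i,\ E_i .
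$$
The two sets of followers are listed arbitrarily, and each partner is inserted immediately after its follower. The separators $S_i,S_i'$ have weight $W_i$. The items $A_i,B_i,C_i,D_i,E_i$ have weights $6c_i,4c_i,c_i,4c_i,6c_i$, respectively.

The *base order* lists the blocks by increasing index. Its items are divided into the set $F$ of followers, the set $Z$ of partners and separators $S_i'$, and the set $Y$ of all others.

**Three rankings.** With two sets of *counterweights* $Q_2,Q_3$ specified below, define the strict rankings
$$
\begin{aligned}
\pi^1&:\ \text{base order},\ g,\ Q_2,\ Q_3,\ u,\\
\pi^2&:\ Y,\ g,\ Q_3,\ u,\ Z,\ (F\text{ interleaved with }Q_2),\\
\pi^3&:\ Q_2,\ u,\ (F\text{ interleaved with }Q_3),\ g,\ Z,\ Y .
\end{aligned}
$$
The ranking $\pi^2$ lists $Y$ by increasing block index, each block as $S_i,B_i,D_i,E_i,C_i,A_i$. The ranking $\pi^3$ lists $Y$ by decreasing block index, each block as $E_i,C_i,A_i,D_i,B_i,S_i$.

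Order $F$ in $\pi^2$ so that $f$ immediately precedes $e$ among the followers, for every product link $(e,f)$. The ranking $\pi^3$ reverses the orders that $\pi^2$ uses on $F$ and on $Z$. Unspecified orders are arbitrary.

**Counterweights.** For a follower $f$ in block $i$, let $\omega_f$ be $w_f/2$ plus the weight of all items after $f$ in the base order. Set
$$
\kappa=w(Z)+\tfrac12w(F),\qquad \theta_f=\omega_f-\kappa-\tfrac12c_i. \tag{2}
$$
Consider consecutive followers $f,f'$ of $\pi^2$, in this order. If $\theta_{f'}>\theta_f$, insert a member of $Q_2$ between them in $\pi^2$. If $\theta_{f'}<\theta_f$, insert a member of $Q_3$ between them in $\pi^3$. In either case its weight is $|\theta_{f'}-\theta_f|/2$.

Say that one item *beats* another if it is ahead in a majority of $\pi^1,\pi^2,\pi^3$. The following relations can be read off the three rankings, and each holds by two votes to one.

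1. In the base order, earlier items beat later ones, except that $C_i$ beats $A_i$, and $E_i$ beats both $A_i$ and $C_i$.
2. The item $g$ beats $u$. Both lose to every member of $Y$ and beat every member of $Z$.
3. Followers beat $g$ and lose to $u$. Counterweights lose to $g$ and beat $u$.
4. For $l\in\{2,3\}$, a member of $Q_l$ beats a follower exactly when it precedes that follower in $\pi^l$.

Let $H$ be the total weight of the counterweights, and let $h_f$ be the weight of those that beat $f$. By relation 4, the quantity $2h_f-\theta_f$ is the same for consecutive followers, and hence for all followers. Let $V$ be the total weight of all items other than $g$ and $u$. We can therefore choose $w_g,w_u$ such that
$$
\min\{w_g,w_u\}=4V,\qquad 2h_f-H+w_u-w_g=\theta_f\quad\text{for all }f\in F. \tag{3}
$$

**The instance.** Take $r$ copies of each of the three rankings, and modify them as follows.

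- For each tie link $(f,z)$ with parameter $d$, tie $f$ and $z$ in $r-d$ copies of $\pi^1$.
- For each product link $(e,f)$ with parameter $d$, swap $e$ and $f$ in $d$ copies of $\pi^3$.

Each modification affects only its own pair. This is clear for tie links. For a product link with $e$ in block $i$, the item $E_i$ lies between $e$ and $f$ in the base order, so $\theta_e-\theta_f\ge6c_i-c_i/2>0$. Consequently no counterweight separates $e$ and $f$ in $\pi^3$.

**Size.** Block $i$ has weight $O(U_i)=O(T+\rho i^{-3})$. For each of its $O(1)$ followers, $|\theta_f+\kappa|$ is at most the total weight of blocks $i,\dots,2T$, which is $O(T^2+\rho i^{-2})$. Hence
$$
H\le\sum_{f\in F}|\theta_f+\kappa|=O(T^3+\rho).
$$
It follows that $V=O(T^3+\rho)$, and Eq. (3) gives the same bound for $w_g$ and $w_u$.

### 4.3. The optimal rankings

Call a pair *inverted* in a ranking if the beaten item is strictly ahead. Measure the cost of each pair relative to its cost when the beating item is strictly ahead. By Eq. (1):

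- an unlinked pair $v,v'$ covered by relations 1–4 costs $rw_vw_{v'}$ when inverted;
- a product link costs $(r-2d)w^2$ when inverted;
- a tie link costs $dw^2$ when inverted and $-\gamma_dw^2$ when tied.

**Lemma 2.** *For $p\in[1/2,\bar p]$, some optimal ranking keeps the copies of each item tied and has no other ties except possibly on tie links. Any such ranking places $g$ ahead of $u$, the set $Y$ ahead of $g$, the set $Z$ behind $u$, and all counterweights between $g$ and $u$. Every follower is home or away.*

**Proof.** The first step is a standard averaging argument for copies (see [8,12]). Start with an optimal ranking. Independently for each weighted item, move all its copies into the bucket of a uniformly chosen copy. The expected cost between different items is unchanged, and the cost among copies of one item becomes zero. Hence some optimal ranking keeps copies tied.

Next, divide each bucket into groups consisting of complete tie links and single remaining items. List the groups in an arbitrary order or its reverse, each with probability $1/2$. No input ranking ties two items from different groups. The expected cost per pair of their copies is thus $3r/2\le3rp$, and the first assertion follows.

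In any ranking, the pairs avoiding $g$ and $u$ have total absolute cost between $0$ and $\frac32rV^2$. If $u$ is ahead of $g$, the pairs involving these two items have relative cost at least $rw_gw_u=4rV\max\{w_g,w_u\}$. Under the stated placement, they have relative cost at most $rV\max\{w_g,w_u\}$. The difference exceeds $\frac32rV^2$, so $g$ is ahead of $u$.

Finally, suppose that an item $v$ violates the stated placement. By relations 2 and 3, moving it to a permitted position saves at least $4rVw_v$ against $g$ and $u$. Its other costs rise by at most $3rVw_v$, contradicting optimality. □

Write $\sigma_f=1$ if $f$ is home and $\sigma_f=-1$ if it is away. Let $\varphi_i^b$ be the weight of the home followers in $F_i^b$, and define
$$
L_p(\sigma)=-\sum_{\text{product links }(e,f)}2dw^2\,\mathbf 1[e\text{ away},\,f\text{ home}]\;-\sum_{\text{tie links }(f,z)}\gamma_dw^2\,\mathbf 1[f\text{ away}].
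$$

**Lemma 3.** *Among rankings with the structure in Lemma 2 and a given $\sigma$, the least cost is*
$$
-\frac r2\sum_ic_i\,|\varphi_i^0-\varphi_i^1|-\frac r8\Big(\sum_{f\in F}\sigma_fw_f\Big)^2+L_p(\sigma), \tag{4}
$$
*up to an affine function of $p$ that does not depend on $\sigma$.*

**Proof.** The *left part* consists of $Y$ and the home followers. The *right part* consists of $Z$ and the away followers. We consider three classes of pairs and omit terms independent of $\sigma$.

*Case 1. Pairs involving $g$, $u$, or a counterweight.* A follower pays $rw_f(h_f+w_u)$ when home and $rw_f(H-h_f+w_g)$ when away. By Eq. (3), the contribution is
$$
r\sum_{f\text{ home}}w_f\theta_f. \tag{5}
$$
The internal order of the counterweights can be optimized independently of $\sigma$. All other pairs in this class have a fixed order.

*Case 2. Pairs with one item in each part.* Such a pair is inverted exactly when its right item comes first in the base order. Use subscripts $<f$ and $>f$ for the portions of a set before and after $f$ in that order. Against $Y\cup Z$, a follower has inverted weight $w_fw(Z_{<f})$ when home and $w_fw(Y_{>f})$ when away.

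Among followers, the inverted weight is $\frac14\sum_{f<f'}w_fw_{f'}(1-\sigma_f)(1+\sigma_{f'})$. Up to a constant, this equals
$$
\frac12\sum_{f\text{ home}}w_f\big(w(F_{<f})-w(F_{>f})\big)-\frac18\Big(\sum_f\sigma_fw_f\Big)^2 .
$$
Moreover,
$$
w(Z_{<f})-w(Y_{>f})+\tfrac12\big(w(F_{<f})-w(F_{>f})\big)=\kappa-\omega_f .
$$
This class therefore contributes
$$
r\sum_{f\text{ home}}w_f(\kappa-\omega_f)-\frac r8\Big(\sum_f\sigma_fw_f\Big)^2, \tag{6}
$$
plus the product-link terms of $L_p(\sigma)$, which correct the factor $r$ to $r-2d$. A tie link is never inverted across the parts.

*Case 3. Pairs within one part.* We bound disjoint collections of pairs from below and then attain all bounds together.

Suppose that both ends of a product link $(e,f)$ lie in the same part, with $f$ in block $j$. One of $S_j,S_j'$ lies in that part, and it is between $e$ and $f$ in the base order. Inverting the link gains at most $rw^2$, but it forces an inversion with this separator, costing at least $rwW_j\ge rw^2$. These three pairs thus have nonnegative total cost. Different links use different pairs, because no follower belongs to two links. A tie link within the right part costs at least $-\gamma_dw^2$.

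Now consider the pairs among $A_i,\dots,E_i$ and the home followers of block $i$, and drop the index $i$. We claim that their least inverted weight is
$$
46c^2+c\min\{\varphi^0,\varphi^1\}. \tag{7}
$$
Starting from the base order, moving $C$ just before $A$ gives $46c^2+c\varphi^0$. Moving it just after $E$ gives $46c^2+c\varphi^1$. Both values are below $47c^2$.

If $E$ precedes $A$, then each of $B,D$ is inverted with $A$ or $E$, giving weight at least $48c^2$. If $A$ precedes $E$, that pair contributes $36c^2$, and any further inversion among $A,B,D,E$ adds at least $16c^2$. A best order therefore lists $A,B,D,E$ in this sequence.

In the five possible gaps, $C$ contributes $10c^2,16c^2,12c^2,16c^2,10c^2$ against these four items. Hence $C$ is before $A$ or after $E$. If it is before $A$, each home follower $f\in F^0$ is inverted with $C$ or with $A$, adding at least $cw_f$. The other case is symmetric, and Eq. (7) follows.

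All remaining pairs have nonnegative cost. To attain the bounds, list each part in the base order, move each $C_i$ to the better of its two positions, and tie each away follower with its partner, if it has one. Case 3 thus contributes $r\sum_ic_i\min\{\varphi_i^0,\varphi_i^1\}$, plus the tie-link terms of $L_p(\sigma)$.

By Eq. (2), the linear terms in Eqs. (5) and (6) sum to $-\frac r2\sum_ic_i(\varphi_i^0+\varphi_i^1)$. Adding the three cases gives Eq. (4). □

**Proof of Theorem 2.** Given $\sigma$ and a binary vector $x$, let $\delta_i$ be the weight of the followers in block $i$ that are not on the side intended under $x$. Then
$$
\delta_i=W_i+\varphi_i^{1-x_i}-\varphi_i^{x_i},\qquad \min_{x_i}\delta_i=W_i-|\varphi_i^0-\varphi_i^1| .
$$
By Lemmas 2 and 3, the envelope is, up to an affine function,
$$
\min_{x,\sigma}\Big[\,4r\sum_iU_i\delta_i-\frac r8\Big(\sum_f\sigma_fw_f\Big)^2+L_p(\sigma)\Big]. \tag{8}
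$$
Fix $x$. For the intended $\sigma$, all $\delta_i$ vanish, and $\sum_f\sigma_fw_f=0$ because $F_i^0$ and $F_i^1$ have equal weight. The bracket then equals $\Psi_p(x)$.

For arbitrary $\sigma$, we have $|\sum_f\sigma_fw_f|\le2\sum_i\delta_i$ and $\delta_j\le2W_j$. Therefore
$$
\frac18\Big(\sum_f\sigma_fw_f\Big)^2\le\sum_i\delta_i\sum_{j\ge i}\delta_j\le2\sum_iU_i\delta_i .
$$
Changing the side of a follower $f$ in block $i$ alters $L_p$ by at most $2rw_f^2\le2rU_iw_f$. Hence
$$
L_p(\sigma)\ge\Psi_p(x)-2r\sum_iU_i\delta_i .
$$
The bracket is consequently at least $\Psi_p(x)$, so expression (8) equals $\min_x\Psi_p(x)$.

Multiplying all weights by four makes them integers and multiplies all costs by sixteen. Lemma 1 and the size estimate of Section 4.2 complete the proof. □

## 5. Lower bounds on the number of pieces

### 5.1. Three or more rankings

It remains to find a small quadratic program with many breakpoints. The convex hull of the lattice points in a disc of radius $N$ has $\Theta(N^{2/3})$ vertices, as shown by Balog and Bárány [13]. The next lemma is the analogous fact for a parabola, and a random shift gives a short proof.

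**Lemma 4.** *Fix an interval $I\subseteq[1/2,1]$. For every sufficiently large integer $N$, there is an integer $\beta\in[0,N]$ such that*
$$
G(p)=\min_{X\in\{0,\dots,N-1\}}\Big(\Big\lceil\frac{X^2+\beta}N\Big\rceil-pX\Big)
$$
*has $\Omega(N^{2/3})$ breakpoints in the interior of $I$.*

**Proof.** Choose $\xi$ uniformly from $[0,1)$ and set $\beta=\lceil N\xi\rceil$. For integers $X,Y$, the inequality $Y\ge(X^2+\beta)/N$ is equivalent to $Y\ge X^2/N+\xi$, and hence to
$$
Y-pX\ge\xi-\frac{p^2N}4+\frac{(X-pN/2)^2}N. \tag{9}
$$
Let $p$ be a reduced fraction in the interior of $I$ with denominator $q\le(N/2)^{1/3}$. Let $v$ be the least multiple of $1/q$ that is at least $\xi-p^2N/4$. Then $G(p)\ge v$.

The gap $v-(\xi-p^2N/4)$ is uniform on $[0,1/q)$. It is therefore at least $q^2/N$ with probability $1-q^3/N\ge1/2$. At least two integers $X$ satisfy both $|X-pN/2|\le q$ and $v+pX\in\mathbb Z$, and they lie in $[0,N-1]$ for large $N$. When the gap is at least $q^2/N$, both satisfy Eq. (9) with $Y=v+pX$. Two lines of different slopes then attain $G(p)$, so $p$ is a breakpoint.

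By the classical count of Farey fractions, the interior of $I$ contains $(3|I|/\pi^2+o(1))Q^2$ reduced fractions with denominator at most $Q$. The expected number of breakpoints is thus $\Omega(N^{2/3})$. □

**Theorem 3.** *Fix an interval $I\subseteq[1/2,1]$. For $3\le m\le2^{n^{1/7}}$,*
$$
P_I(m,n)=\Theta\big((mn^2)^{2/3}\big).
$$
*In particular, $P_I(3,n)=\Theta(n^{4/3})$.*

**Proof.** Theorem 1 gives the upper bound. For the lower bound, we may assume that $n$ is large and, after shrinking $I$, that $\sup I<1$.

Let $N=2^k$, take $\beta$ from Lemma 4, and write $X=\sum_{i=1}^k2^{k-i}x_i$ with binary $x_i$. With sums over ordered pairs $(i,j)$,
$$
\Big\lceil\frac{X^2+\beta}N\Big\rceil=\sum_{i+j\le k}2^{k-i-j}x_ix_j+\mathrm{rem}(x),
\qquad
\mathrm{rem}(x)=\Big\lceil\frac\beta N+\sum_{i+j>k}2^{k-i-j}x_ix_j\Big\rceil .
$$
For each $i$, the terms of the last sum form a binary fraction less than one with at most $k$ digits. Hence $0\le\mathrm{rem}(x)\le k+1$. Ordinary binary addition computes $\mathrm{rem}(x)$ with a circuit of $O(k^2)$ NAND gates and $\lceil\log_2(k+2)\rceil$ output bits.

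We encode the circuit by standard quadratic penalties [14]. Introduce a binary variable for each gate. For a gate with inputs $y,y'$ and output $z$, the polynomial
$$
yy'+2(y+y')(z-1)-3z+3
$$
is zero when $z=1-yy'$ and at least one otherwise. Replace $\mathrm{rem}(x)$ by the number encoded in the output variables, plus $k+1$ times the sum of these polynomials. Any incorrect gate costs at least $k+1$, so minimizing over the gate variables returns $\mathrm{rem}(x)$.

Subtracting $pX$ and discarding constant terms gives a program $\Phi_p$ whose minimum is $G(p)$ up to a constant. It has $T=O(k^2)$ terms. Their coefficients are the numbers $2^{k-i-j}$, the numbers $-2^{k-i}$, and $O(k^2)$ integers of size $O(k)$. Summing geometric series gives $\sum_t|\alpha_t|^{1/9}=O(N^{1/9})$. After sorting by decreasing absolute value, it follows that $|\alpha_t|=O(Nt^{-9})$.

Theorem 2 now gives an instance with at most $m$ rankings, $O(\sqrt{N/m}+k^6)$ items, and $\Omega(N^{2/3})$ pieces on $I$. Let $N$ be the largest power of two not exceeding $c\,mn^2$, for a sufficiently small constant $c>0$. Then $k^6=O(n^{6/7})$, so the instance has at most $n$ items. □

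### 5.2. An unrestricted number of rankings

With more rankings, a direct construction uses the items more economically. It combines McGarvey's canceling pairs of rankings [15] with the familiar device of placing binary numbers on a parabola (cf. [7]).

**Theorem 4.** *Fix an interval $I\subseteq[1/2,1]$. Let $k\ge2$ be even and $n=k+2$. There is an instance with $O(n^64^n)$ rankings of the items $\top,\bot,1,\dots,k$ with the following property. For every $S\subset\{1,\dots,k\}$ of size $k/2$, the two-bucket ranking with top bucket $S\cup\{\top\}$ is the unique optimum for some $p$ in the interior of $I$.*

**Proof.** Fix a rational $p_0$ in the interior of $I$. The instance consists of $M(2-1/p_0)$ rankings that tie all items, together with $M$ pairs of rankings of three kinds:

- for each $\{i,j\}$, there are $\nu_{ij}$ pairs consisting of a ranking whose only tie is $\{i,j\}$ and its reverse;
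- for selected $(i,j)$, there are $\mu_{ij}$ pairs of strict rankings $(i,j,\text{rest})$ and $(\text{rest reversed},i,j)$;
- each remaining pair consists of a strict ranking and its reverse.

By Eq. (1), after subtracting a quantity independent of the output, the pair $\{i,j\}$ costs
$$
-\mu_{ij}\ \text{ if } i\succ j,\qquad \mu_{ij}\ \text{ if } j\succ i,\qquad \frac{M(p-p_0)}{p_0}-(4p-1)\nu_{ij}\ \text{ if } i\approx j. \tag{10}
$$

Let $L=Kn^3$, where the integer constant $K\ge28$ is large enough that $p_1=p_0+1/L$ and $p_2=p_0+2/L$ lie in the interior of $I$. Put $v_i=2^{i-1}$ and $R=2^k-1$. Let $D$ be the least multiple of the numerator of $p_0$ with $D\ge100LR^2$, and set
$$
M=LD,\qquad B=3n^2D,\qquad \Gamma=9LR,\qquad \Lambda=\Big\lfloor\frac{\Gamma}{4p_1-1}\Big\rfloor-R\in[0,\Gamma].
$$
For distinct numbered items $i,j$, choose
$$
\mu_{\top\bot}=7kB,\quad \mu_{\top i}=\Gamma v_i,\quad \nu_{\top i}=B+\Lambda v_i,\quad \nu_{\bot i}=B,\quad \nu_{ij}=R^2-v_iv_j .
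$$
All other multiplicities are zero. Their sum is at most $9kB+D\le M$, so the instance is well defined. It has at most $3M=O(n^64^n)$ rankings.

For $p\in[p_1,p_2]$, Eq. (10) splits the cost into four components.

1. The term from $\mu_{\top\bot}$ is $-7kB$ if $\top\succ\bot$, and it is nonnegative otherwise.
2. Each tie between a numbered item and $\top$ or $\bot$ contributes $-(4p-1)B\le-B$. The total lies in $[-6kB,0]$.
3. Each tied pair contributes $M(p-p_0)/p_0\in[D,4D]$. The total lies in $[0,2n^2D]$.
4. The remaining terms have total absolute value at most $\frac32k^2R^2+3\Lambda R+\Gamma R<D/2$.

An improvement in any of the first three components outweighs all later components. The first forces $\top\succ\bot$. The second then forces every numbered item to be tied with $\top$ or $\bot$. The third forces the two buckets to have equal size.

For such a ranking with top bucket $S\cup\{\top\}$, let $X=\sum_{i\in S}v_i$. The sum of $v_iv_j$ over tied numbered pairs is $X^2-RX$ plus a constant. Up to terms independent of $S$, the fourth component is therefore
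$$
(4p-1)\big(X^2-(R+\Lambda)X\big)+\Gamma X .
$$
This quadratic in $X$ has its unique real minimizer at
$$
X^*(p)=\frac12\Big(R+\Lambda-\frac\Gamma{4p-1}\Big).
$$
We have $-\frac12<X^*(p_1)\le0$ and $X^*(p_2)-X^*(p_1)\ge2\Gamma/(9L)=2R$. Hence $X^*$ takes every value in $[0,R]$ on $[p_1,p_2]$. Different sets $S$ have different values of $X$, so each is uniquely optimal when $X^*(p)=X$. □

**Corollary 1.** *Fix an interval $I\subseteq[1/2,1]$. Then*
$$
\Omega(2^n/\sqrt n)\le\max_mP_I(m,n)\le8^n .
$$
*Moreover, for all sufficiently large $n$ and all $m\ge3$,*
$$
\log P_I(m,n)=\Theta\big(\min\{n,\ \log(mn)\}\big).
$$

**Proof.** The upper bounds follow from Theorem 1. Distinct rankings that are uniquely optimal at interior points of $I$ lie on distinct pieces. Theorem 4 therefore gives $\binom k{k/2}$ pieces, where $k$ is the largest even integer not exceeding $n-2$. This proves the first statement.

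For the second, use Theorem 3 if $m\le2^{n^{1/7}}$. Otherwise $\log(mn)=\Theta(\log m)$. Apply Theorem 4 with the largest even number of items $n'\le\min\{n,\frac13\log_2m\}$. For large $n$, the resulting instance has at most $8^{n'}\le m$ rankings and $2^{\Omega(n')}$ pieces. □

## 6. Conclusion and future research

This paper bounds the number of consensus rankings needed to cover a range of tie penalties. On any fixed interval within the metric range, the worst case jumps from one ranking with two judges to $\Theta(n^{4/3})$ with three. It then grows as $(mn^2)^{2/3}$, at least up to $m=2^{n^{1/7}}$, and it levels off at $2^{\Theta(n)}$. Restricting the penalty to a narrower fixed interval does not change these orders of growth.

Three questions remain open. The first is the exponential growth rate for unrestricted $m$, whose base lies between $2$ and $8$. The second is whether Theorem 3 extends to $m\le2^{cn}$ for some constant $c>0$; beyond its stated range, only the order of the logarithm is determined here. The third is how many pieces arise on real or random data, about which these worst-case constructions make no claim.
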